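# A reduction of communicating Markov decision processes with unknown transition laws to bandit problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider communicating Markov decision processes (MDPs) with $N<\infty$ states, diameter $D$, an arbitrary action space and rewards in $[0,1]$. The transition law is unknown, and only one trajectory is observed. Suppose that the one-step stochastic bandit problems at each state can be solved over $T$ plays with expected regret $G\ge\sqrt T$. We show that the MDP can then be controlled with average-reward regret at most $G$ times a polynomial in $N$, $D$ and $\log T$, using the bandit rule as a black box.

A first algorithm needs a bound on $D$ and has regret $O(N^{7/2}D^2G\log^3(NT))$. A second needs no such bound, has regret $O(DG(N\log(NT))^{56})$, and keeps at each state only a constant number of registers and one copy of the bandit rule. Finite and convex action spaces are treated as examples.

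**Key words:** Adaptive policy, Markov decision processes, communicating case, average reward, bandit problem, reward-penalty type, regret, memory.

## 1 Introduction and notation

A classical way to control an MDP with unknown transition probabilities is to place a learning rule of the reward-penalty type at each state (cf. [17]). Kurano [12] obtained an adaptively optimal policy in this way when all transition probabilities are positive. Iki, Horiguchi, Yasuda and Kurano [7] passed to the communicating case of Bather [2] and obtained a sequence of nearly optimal policies. Their rules are driven by an estimate of the whole transition law, and no rate is given.

Rates are now known when there are $K<\infty$ actions. The minimax regret has order $\sqrt{DNKT}$ for large $T$, up to logarithms (cf. [3, 8]). Zhang and Xie [18] attain order $\sqrt T$ while storing $O(NK)$ numbers. These algorithms, like the recent model-free method of [19], keep statistics for every state-action pair. The use of general local rules has been justified for a finite horizon [9], for known and uniformly mixing transitions [5], and for discounted ergodic models [10]. In all three cases the local rule must withstand adversarial rewards.

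In this paper we show that any rule for the *stochastic* one-step problems can be turned into a policy for the communicating case. The power of $T$ in its regret is preserved, provided that this power is at least $1/2$. No mixing assumption, simulator, confidence set or structure on the actions is needed, and we know of no earlier reduction of this kind. The reduction can also preserve small memory. For finite action spaces with unrestricted memory, our bounds are weaker than those of [3].

We now formulate the model. Let $S=\{1,\dots,N\}$ with $N\ge2$, and let $A$ be a measurable space. At time $t$ the decision maker sees $X_t\in S$, chooses $\Delta_t\in A$, and observes a reward $R_t\in[0,1]$ and the next state $X_{t+1}$. A *model* $q$ specifies the law of $(R_t,X_{t+1})$ given $(X_t,\Delta_t)=(i,a)$. We write $r(i,a)$ for the mean reward and $q_{ij}(a)$ for the transition probabilities. Both may be unknown.

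Let $\tau_k(j)$ be the infimum over all policies of the expected time to reach $k$ from $j$. The model is *communicating* if its diameter $D=\max_{j,k}\tau_k(j)$ is finite. Put
$$\psi(i,q|\pi)=\liminf_{T\to\infty}\frac1T E_\pi\Big(\sum_{t<T}R_t\,\Big|\,X_0=i,q\Big),\qquad \psi(q)=\sup_{i,\pi}\psi(i,q|\pi),$$
and $\mathrm{Reg}(T)=\sum_{t<T}(\psi(q)-R_t)$. Throughout, $\mathcal D$ is an arbitrary class of communicating models. A policy $\pi$ is *adaptively optimal* for $\mathcal D$ if $\psi(i,q|\pi)=\psi(q)$ for all $i\in S$ and $q\in\mathcal D$.

A *penalty of size $H$* is a function $p(R,j)=w(j)-\lambda R$ with $|w|\le H$ and $0\le\lambda\le H$. Its mean is
$$\bar p(i,a)=\sum_jq_{ij}(a)w(j)-\lambda r(i,a).$$
The *one-step problem* $(i,p)$ is the stochastic bandit problem in which each play of $a$ draws an outcome $(R,j)$ from the law at $(i,a)$ and costs $p(R,j)$. A *bandit rule* is told $i$, $p$ and the horizon $T\ge2$. It chooses actions, possibly at random, from its own past observations.

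**Condition A.** There are a bandit rule $\mathsf B$ and an integer $G=G(T)\in[\sqrt T,T]$ with the following property. Let $q\in\mathcal D$, $i\in S$, and let $p$ be a penalty of size 1 with $\inf_a\bar p(i,a)\le0$. Then, with probability at least $1/2$, the accumulated penalty of $\mathsf B$ in the problem $(i,p)$ stays at most $G$ during $T$ plays.

This condition follows from an ordinary regret bound.

**Lemma 1.1.** *Suppose that a bandit rule satisfies $E\sum_{t<T}(\bar p(i,\Delta_t)-\inf_a\bar p(i,a))\le G_0$ for all $q\in\mathcal D$, $i\in S$ and $p$ of size 1. Then Condition A holds with $G=\min\{T,\lceil4G_0+3\sqrt T\rceil\}$.*

*Proof.* See Appendix. ∎

Section 2 introduces the local automata and the upper bounds for $\psi(q)$ that they test. Section 3 gives the two learning algorithms, and Section 4 gives examples. All constants in $O(\cdot)$ are absolute unless stated otherwise.

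## 2 Feasible pairs and reward-penalty automata

For $g\in\mathbb R$ and $h:S\to\mathbb R$, put $\mathrm{sp}(h)=\max h-\min h$ and
$$z^h_t=g+h(X_t)-R_t-h(X_{t+1}),\qquad s(i,a)=g+h(i)-r(i,a)-\sum_jq_{ij}(a)h(j).$$
Thus $z^h$ is, at each state, a penalty with mean $s$. Over any time interval $I$,
$$\Big|\sum_{t\in I}(g-R_t)-\sum_{t\in I}z_t^h\Big|\le\mathrm{sp}(h).\tag{1}$$
We call $(g,h)$ *feasible* if $s(i,a)\ge0$ for all $i,a$. The next lemma is standard.

**Lemma 2.1.** *If $(g,h)$ is feasible, then $g\ge\psi(q)$ and $\mathrm{sp}(h)\le gD$.*

*Proof.* See Appendix. ∎

Let $g^*$ be the least $g$ that occurs in a feasible pair, and let $g_b$ be the least that occurs with $\mathrm{sp}(h)\le b$. Both exist by compactness. Since $(1,0)$ is feasible, $0\le\psi(q)\le g^*\le g_b\le1$.

An *automaton* at state $i$, with a penalty $p$ of size $H$, acts as follows whenever it is asked for an action. It follows a copy of $\mathsf B$ for the problem $(i,p/H)$. When the penalty accumulated by that copy exceeds $HG$, it discards the copy and starts a new one. The *total* of the automaton is the penalty accumulated by all its copies. Put
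$$\ell=\lceil10\log_2(NT)\rceil,\qquad\nu=\nu(H)=3\ell\lceil\sqrt N\rceil HG.$$
Each step of a policy will be declared *ordinary* or *travelling* before its action is chosen.

**Lemma 2.2.** *Under Condition A, for any $q\in\mathcal D$ and any policy, the following hold up to time $T$ with probability at least $1-1/(2T)$.*

*(i) Every automaton with $\inf_a\bar p(i,a)\le0$ keeps its total at most $\nu$.*

*(ii) Let $I$ consist of all ordinary steps, or of all travelling steps, taken at a state $i$ during some time interval. Then*
$$\Big|\sum_{t\in I}(R_t-r(i,\Delta_t))\Big|+\sum_j\Big|\sum_{t\in I}(1_{\{X_{t+1}=j\}}-q_{ij}(\Delta_t))\Big|\le\ell\sqrt{NT}.$$
*Hence, simultaneously for all penalties of size $H$, the sum over $I$ differs from the sum of the means by at most $\nu/3$.*

*(iii) If $(g,h)$ is feasible, $g\le1$ and $1+\mathrm{sp}(h)\le H$, then $\sum(R_t-g)\le N\nu$ over every time interval.*

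*Proof.* See Appendix. ∎

We call this event *regular*. On it, an automaton whose total exceeds $\nu$ has proved that every action at its state has a positive mean penalty.

## 3 Learning algorithms and analysis

### 3.1 The first algorithm

Here $D$ denotes a known integer upper bound for the diameter, and $H=5D$. We first describe a *trial* at a level $g\in[-1,1]$. It either earns about $g$ per step or finds a feasible pair $(g,h)$. It combines the centre of gravity method [14] with a labelling rule in the style of [11].

**Travelling.** For each target $k$, keep labels $\phi_k(j)$, initially 0. To travel to $k$, use at each $j\ne k$ an automaton with penalty $1+\phi_k(X_{t+1})-\phi_k(j)$ until $k$ is reached. These automata are kept from trip to trip. When the total of the one at $j$ exceeds $\nu$, raise $\phi_k(j)$ by 1 and renew all automata with target $k$. If a label ever exceeds $2D$, act arbitrarily from then on.

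**Records.** A *record* at state $i$ is an affine function $Z(f)=\sum_{t\in I}z^f_t$ of $f:S\to\mathbb R$. Here $I$ is the set of ordinary steps taken at $i$ in one of the epochs described below. Initially no record is stored. For $m=1,2$, let
$$P_m=\{f:\ f(1)=0,\ \mathrm{sp}(f)\le2mD,\ Z(f)\ge-m\nu\text{ for all stored }Z\}.$$

The set $\{f-f(i):f\in P_1\}$ is compact and closed under pointwise minima. It therefore has a least element $f_i$, provided that $P_1\ne\emptyset$. For $j\neq i$ the value $f_i(j)$ cannot be lowered, so that
$$Z(f_i)=-\nu\ \text{ for a stored record at }j,\qquad\text{or}\qquad f_i(j)=\max f_i-2D.\tag{2}$$

**The trial.** Let $h$ be the centroid of $P_2$. For $i=1,\dots,N$ in turn, run an *epoch* as follows.

- At $i$, use a new automaton with penalty $z^h$.
- At each $j\ne i$ that satisfies the first alternative of (2), use a new automaton with penalty $z^{f_i}$.
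- From any other state, travel to a maximizer of $f_i$. The first two rules are suspended during the trip.

Let $Z$ be the record being formed at $i$. If $Z(h)>\nu$, end the epoch and pass to the next $i$. Otherwise, if $Z(f_i)\ge12N\nu$, store $Z$ and begin again from $i=1$ with the new centroid. The point $f_i-f_i(1)$ stays in $P_1$, so $P_1$ is never empty. The trial *halts* if all $N$ states are passed with the same $h$.

**Lemma 3.1.** *Let $D\le T$. There is an absolute constant $c_1\ge1$ such that, on the regular event, the sum of $g-R_t$ over a trial never exceeds $\Lambda=c_1N^3(D+\ell)\nu$. If the trial halts, then $g\ge g^*$.*

*Proof.* See Appendix. ∎

**Algorithm 1.** Keep an interval, initially $[0,1]$. While its length $\delta$ exceeds $1/T$, run a new trial at its midpoint $g$ for at most $\lceil8\Lambda/\delta\rceil$ steps. If the trial halts, move the upper end to $g$. If not, move the lower end to $g-\delta/4$. Once $\delta\le1/T$, run a last trial at the level $1/T$ below the lower end.

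**Theorem 3.1.** *Under Condition A, let $q\in\mathcal D$ have diameter at most the known bound $D$. With probability at least $1-1/T$, Algorithm 1 satisfies*
$$\max_{t\le T}\mathrm{Reg}(t)=O\big(N^{7/2}D^2\,G\log^3(NT)\big).$$

*Proof.* See Appendix. ∎

### 3.2 The second algorithm

The second algorithm stores no records. It moves among feasible pairs and lowers $h$ on the states where penalties accumulate fastest, somewhat as in matrix balancing [16]. Its step sizes are kept on a tree. A tree was used in [18] to store confidence bounds for value differences.

Let $c_0$ be a large absolute constant, and let $n$ be the power of two in $[c_0N\ell,2c_0N\ell)$. In the lemmas below, the constants in $O(\cdot)$ do not depend on $c_0$. Write $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x$. Put
$$\sigma=n^{-6},\qquad\alpha=n^{-7},\qquad\beta=n^{-10},\qquad\varepsilon=\lfloor1/(nT)\rfloor_2,$$
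and fix a prime $M\in(n^{12}/2,n^{12})$. The algorithm keeps a bound $b$, initially 4, and uses
$$H=16b,\qquad B=\nu/\sigma^4,\qquad L=MB/n^4.$$

The *data* are $g$, $h$, a number $d_0>0$, and a spanning tree on $S$ with positive edge lengths. Let $u(i,j)$ be the greatest edge length on the tree path from $i$ to $j$, with $u(i,i)=0$. Put $d(i,j)=d_0+u(i,j)$. Initially $g=2$ and $h=0$, while $d_0$ and all lengths equal $\varepsilon$.

Time is divided into epochs, during which the data are fixed. All steps are ordinary. At the start of an epoch, draw independent uniform residues $\zeta_j,\zeta'_j$ modulo $M$ for $j\in S$. They define vectors
$$\xi^k_j=1+\sigma^2\big((\zeta_j+k\zeta'_j)\bmod M\big),\qquad k=1,\dots,M.$$
These vectors are pairwise independent and uniform on a grid in $[1,2]^S$ (cf. [4]).

**Stints.** Each state $i$ works cyclically through *stints* $k=1,\dots,M$, making one play per visit. A full cycle is a *round*. Stint $k$ starts with $\theta=4$ and $Z=0$. It uses an automaton with the penalty
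$$\theta z^h_t-y_t,\qquad y_t=d(i,X_{t+1})\,\xi^k_{X_{t+1}}.$$
After each play, add $z^h_t$ to $Z$. If the total of the automaton exceeds $\nu$, lower $\theta$ by $\sigma^2$ and renew the automaton. Then end the stint if $Z\ge\theta B$. The penalty is negative when $\theta=0$, so $\theta$ never becomes negative.

**Algorithm 2.** Let $c_i$ count the rounds completed at $i$ in the current epoch. The epoch ends when its length reaches $L/d_0$ (a *long* epoch), or earlier if some $c_i$ reaches $2N$ (a *short* epoch).

After a short epoch, choose $m\in\{N,\dots,2N-1\}$ different from every $c_i$, and put $C=\{i:c_i>m\}$. Such an $m$ exists because one $c_i$ equals $2N$. The data are updated as follows.

(a) *Long epoch.* Lower $g$ by $d_0/4$. Reset $d_0$ and all lengths to $\varepsilon$.

(b) *Short epoch with $C=S$.* Raise $d_0$ by $\beta\lfloor d_0\rfloor_2$.

(c) *Short epoch with $C\ne S$.* Let $U=\lfloor\min_{i\in C,j\notin C}u(i,j)\rfloor_2$. Lower $h$ by $\alpha U$ on $C$. Give each edge $\{i,j\}$ of the complete graph the length $u(i,j)$, increased by $\beta U$ if it crosses $C$. Replace the tree by a minimum spanning tree for these lengths.

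If $\mathrm{sp}(h)$ or a tree length now exceeds $b$, double $b$ and return to the initial data. If $b>T$, $g<0$ or $d_0>4$, act arbitrarily from then on. These rules ensure that all penalties used have size $H$. A *stage* is a maximal sequence of epochs with no update (a) or doubling between them.

For the analysis, suppose that $s(i,a)>0$ for all $i,a$. Let $\mathcal X_i$ be the closed convex hull of the vectors
$$\big(q_{ij}(a)d(i,j)/s(i,a)\big)_{j\in S},\qquad a\in A.$$
With $\xi$ distributed as $\xi^1$, put
$$\rho_i(\xi)=\sup_{x\in\mathcal X_i}\langle\xi,x\rangle,\qquad\Phi=\sum_iE\rho_i(\xi).$$
We call the data *safe* if $s>0$ everywhere and $\Phi\le2$. Since $1\le\xi_j\le2$, safe data satisfy
$$\|x\|_1\le2\ \ (x\in\mathcal X_i),\qquad\rho_i(\xi)\le4,\qquad s(i,a)\ge\tfrac12\sum_jq_{ij}(a)d(i,j)\ge\tfrac12d_0.\tag{3}$$

Fix a maximizer $x_i(\xi)=(x_{ij}(\xi))_j$ in the definition of $\rho_i(\xi)$, and put
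$$F_{ij}=E[\rho_i(\xi)x_{ij}(\xi)]/d(i,j).$$
We cannot control which nearly optimal actions $\mathsf B$ chooses. The next lemma shows that the random weights make this choice almost irrelevant. A similar argument appears in [13].

**Lemma 3.2.** *For safe data there are functions $\kappa_i\ge0$ with $E\kappa_i(\xi)\le4N\sigma$ such that*
$$\|x-x_i(\xi)\|_1\le\kappa_i(\xi)+\frac N\sigma\big(\rho_i(\xi)-\langle\xi,x\rangle\big)\qquad(x\in\mathcal X_i).$$

*Proof.* See Appendix. ∎

The matrix $F$ has two roles. It controls the change of $\Phi$, and it describes the transitions made in a round.

**Lemma 3.3.** *Let the data be safe. Replace $h$ by $h+f$ and $d$ by $d+\delta$, where $|f(j)-f(i)|\le\alpha d(i,j)$ and $0\le\delta(i,j)\le\beta d(i,j)$. Then $s$ stays positive, and $\Phi$ increases by at most*
$$\sum_{i,j}F_{ij}\big(f(j)-f(i)+2n^2\delta(i,j)\big)+O(N\beta/n^2).\tag{4}$$

*Proof.* See Appendix. ∎

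**Lemma 3.4.** *Let an epoch start with safe data, and let $T_{ij}$ count its transitions from $i$ to $j$. There is a variable $\omega\ge\sigma$, determined by $q$, the data and $\zeta,\zeta'$, whose conditional mean before $\zeta,\zeta'$ are drawn is $O(N^2\sigma)$. On the regular event,*
$$\sum_{i,j}d(i,j)\Big|\frac{T_{ij}}{MB}-c_{ij}F_{ij}\Big|=O(N\omega)\quad\text{for some }c_{ij}\in[c_i,c_i+1].\tag{5}$$

*Proof.* See Appendix. ∎

The numbers of times that a trajectory enters and leaves a set differ by at most one. Together with (4) and (5), this gives the following.

**Lemma 3.5.** *A stage has at most $J=O(N\ell/\beta)$ epochs. Under Condition A, with probability at least $1-1/T$, the regular event holds and the data are always safe.*

*Proof.* See Appendix. ∎

**Theorem 3.2.** *Under Condition A, let $q\in\mathcal D$ have diameter $D$, which need not be known. With probability at least $1-1/T$, Algorithm 2 satisfies*
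$$\max_{t\le T}\mathrm{Reg}(t)=O\big(DG\,(N\log(NT))^{56}\big).$$
*Besides one copy of $\mathsf B$ at each state, it uses $O(N)$ registers. If the rewards have $O(\log(NT))$ binary digits, so does each register.*

*Proof.* See Appendix. ∎

**Corollary 3.1.** *Suppose that Condition A holds for every $T$ with $G(T)\le cT^\gamma$, where $1/2\le\gamma<1$. Run Algorithm 2 on successive blocks of lengths $2,4,8,\dots$. This policy is adaptively optimal for $\mathcal D$. For each $q\in\mathcal D$, $\limsup_T\mathrm{Reg}(T)/(T^\gamma\log^{56}T)<\infty$ almost surely.*

*Proof.* The failure probabilities of the blocks are summable, and the bounds of Theorem 3.2 grow geometrically. The Borel–Cantelli lemma gives the last assertion. Fatou's lemma then gives $\psi(i,q|\pi)\ge\psi(q)$. ∎

## 4 Examples

**Finitely many actions.** Let $A=\{1,\dots,K\}$. Let $\mathsf B$ try the actions in order. It leaves an action when the penalty accumulated in its $m$ plays exceeds $3\sqrt{m\log(2T)}$, and it never leaves the last action. This is the idea behind the constant-space bandit algorithm of [15].

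By Hoeffding's inequality and a union bound over $m\le T$, an action with mean penalty at most 0 is never left with probability at least $1/2$. In that case the Cauchy–Schwarz inequality bounds the accumulated penalty by $4\sqrt{KT\log(2T)}$. Theorem 3.2 therefore gives, for every communicating model, regret
$$O\big(D\sqrt{KT}\,(N\log(NT))^{57}\big).$$
If the rewards have $O(\log(NT))$ digits, the whole memory is $O(N\log(NKT))$ bits. For comparison, writing down one stationary policy takes $N\log_2K$ bits, and [18] stores $O(NK)$ numbers.

**Convex actions.** Let $A$ be the unit ball of $\mathbb R^k$. Suppose that each $q_{ij}(\cdot)$ is affine and each $r(i,\cdot)$ is concave and 1-Lipschitz, all unknown. Every mean penalty of size 1 is then convex and 2-Lipschitz.

For such bandit problems, the rule of [1] has regret at most $\sqrt T$ times a polynomial in $k$ and $\log T$. By Lemma 1.1 and either theorem, the communicating MDP has regret at most $\sqrt T$ times a polynomial in $N$, $D$, $k$ and $\log T$. No estimate of $r$ on the whole ball is formed.

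In both examples the power of $T$ is best possible. Indeed, when transitions are uniform and rewards do not depend on the state, the MDP is itself a bandit problem.

We do not claim that the powers of $N$ and $D$ are optimal, or that the centroids in Algorithm 1 are computed efficiently. The exponent 56 comes from a simple choice of parameters and makes Algorithm 2 unsuitable for practical use.

## Appendix

### Proof of Lemma 1.1

If $\inf_a\bar p(i,a)\le0$, every partial sum of the means is at most the sum in the hypothesis. By Markov's inequality, that sum is at most $4G_0$ with probability at least $3/4$. The penalties lie in an interval of length 3. By Kolmogorov's inequality, their martingale part therefore stays below $3\sqrt T$ with probability at least $3/4$. Finally, each penalty is at most 1, so $G=T$ always works. ∎

### Proof of Lemma 2.1

Under any policy $Ez^h_t\ge0$, so (1) gives $g\ge\psi(q)\ge0$. Since $r\ge0$, the process $h(X_t)-gt$ is a supermartingale. Stopping it on arrival at $k$ gives $h(k)\le h(j)+g\tau_k(j)$. ∎

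### Proof of Lemma 2.2

(i) An automaton's penalty is fixed before its first play. The plays of each copy can be extended to a full run of $\mathsf B$. Hence, given the past at its start, a copy is discarded with probability at most $1/2$.

With probability at least $1-2^{-\ell}$, fewer than $\ell$ copies are discarded, and the total stays below $\ell(HG+H)\le\nu$. At most $T$ automata ever play, so (i) fails with probability at most $T2^{-\ell}$.

(ii) Fix the time interval, the state, the kind of step and the signs of the $N+1$ absolute values. The resulting sum is a martingale whose increments have conditional range at most 3. It exceeds $\ell\sqrt{NT}$ with probability at most $\exp(-2\ell^2N/9)$. There are at most $2^{N+2}NT^2$ choices. Since $\ell\ge20$, the failure probabilities in (i) and (ii) sum to less than $1/(2T)$.

(iii) By (ii) and feasibility, $\sum z^h_t\ge-2N\nu/3$. Now apply (1). ∎

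### Proof of Lemma 3.1

If the trial halts, the automaton with penalty $z^h$ has exceeded $\nu$ at every state. By Lemma 2.2(i), $(g,h)$ is feasible, so $g\ge g^*$.

*Number of epochs.* Suppose that $Z$ is stored, and normalize $f_i$ so that it lies in $P_1\subset P_2$. Then $Z(h)\le\nu$ and $Z(f_i)\ge12N\nu$.

The homothety with centre $f_i$ and ratio $1-1/(4N)$ maps the new body $P_2\cap\{Z\ge-2\nu\}$ into $P_2\cap\{Z\ge Z(h)\}$. It multiplies volumes by at least $3/4$. By Grünbaum's theorem [6], a half-space whose boundary contains the centroid of a convex body holds at most the fraction $1-1/e$ of its volume. Hence the volume of $P_2$ is multiplied by at most $\frac43(1-1/e)<0.85$.

This volume is initially at most $(8D)^{N-1}$. It is always at least $T^{-(N-1)}$, because $P_2$ contains a cube of side $1/T$ around any point of $P_1$. So $O(N\ell)$ records are stored, and there are $O(N^2\ell)$ epochs.

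*Ordinary steps.* In the epoch for $i$, the steps at $i$ contribute at most $12N\nu+H$ to $\sum z^{f_i}_t$.

Suppose that $j\ne i$ has a record with $Z(f_i)=-\nu$. By Lemma 2.2(ii), some action played in that record has negative mean penalty for $z^{f_i}$. By Lemma 2.2(i), the steps at $j$ then contribute at most $\nu$. Thus the ordinary steps of the whole trial contribute $O(N^3\ell\nu)$.

*Travelling steps.* We claim that $\phi_k\le2\tau_k$ always. Conditioning on the first step gives $\inf_a\sum_{j'}q_{jj'}(a)\tau_k(j')\le\tau_k(j)-1$ for $j\ne k$. When $\phi_k(j)$ is about to be raised, Lemma 2.2(i) therefore yields
$$\phi_k(j)-1<\inf_a\sum_{j'}q_{jj'}(a)\phi_k(j')\le2\tau_k(j)-2.$$
This proves the claim by induction. Hence there are at most $2DN^2$ raises and $O(DN^3)$ travelling automata, each with total at most $\nu+H$.

By telescoping, the length of a trip is at most the sum of its travelling penalties, plus $2D$, plus the number of raises during it. So $m$ trips take at most $2Dm+O(DN^3\nu)$ steps.

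By (2), $f_i$ increases by $2D$ over a completed trip. Such a trip therefore contributes at most its length minus $2D$ to $\sum z^{f_i}_t$. The one possibly unfinished trip starts at a minimizer of $f_i$ and contributes at most its length. All trips together contribute $O(DN^3\nu)$.

Applying (1) to each epoch completes the proof. ∎

### Proof of Theorem 3.1

We may assume that $D\le T$ and that the regular event holds. We first show that the interval always contains $g^*$.

For a halting trial, this follows from Lemma 3.1. If a trial lasts $m\ge8\Lambda/\delta$ steps, Lemmas 3.1, 2.1 and 2.2(iii) give
$$m(g-g^*)=\sum(g-R_t)+\sum(R_t-g^*)\le2\Lambda.$$
Hence $g^*\ge g-\delta/4$.

During each such trial, $\sum(g^*-R_t)$ is at most $\Lambda+\lceil8\Lambda/\delta\rceil\delta/2\le6\Lambda$. There are $O(\ell)$ of them, since $\delta$ is multiplied by at most $3/4$ each time. The last level lies in $[g^*-2/T,g^*)$, so the last trial never halts and contributes at most $\Lambda+2$.

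Since $\psi(q)\le g^*$, the regret is $O(\ell\Lambda)=O(N^{7/2}D^2G\ell^3)$. ∎

### Proof of Lemma 3.2

Drop the index $i$. Let $1_j$ be the $j$-th unit vector, and put
$$\partial_j(\xi)=\big(\rho(\xi+\sigma1_j)-\rho(\xi)\big)/\sigma\in[0,2],\qquad\Gamma=\rho(\xi)-\langle\xi,x\rangle.$$
The inequalities $\rho(\xi\pm\sigma1_j)\ge\langle\xi,x\rangle\pm\sigma x_j$ give
$$\partial_j(\xi-\sigma1_j)-\Gamma/\sigma\le x_j\le\partial_j(\xi)+\Gamma/\sigma.$$
The maximizer satisfies the same bounds with $\Gamma=0$. So we may take
$$\kappa(\xi)=\sum_j\big(\partial_j(\xi)-\partial_j(\xi-\sigma1_j)\big).$$

A shift by $\sigma$ is a shift by $1/\sigma$ grid points. Averaging the $j$-th term over $\xi_j$ therefore telescopes to at most $2/(\sigma M)\le4\sigma$. ∎

### Proof of Lemma 3.3

Fix $i$, $\xi$ and an action $a$. Let $x\in\mathcal X_i$ be the vector of $a$, and write $\rho=\rho_i(\xi)$ and $\Gamma=\rho-\langle\xi,x\rangle$. Put
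$$v_j=\frac{f(j)-f(i)}{d(i,j)},\qquad v'_j=\frac{\xi_j\,\delta(i,j)}{d(i,j)}.$$
The change multiplies $s(i,a)$ by $1-\langle v,x\rangle\ge1-2\alpha>0$. The new value of $\langle\xi,x\rangle$ is
$$\frac{\langle\xi+v',x\rangle}{1-\langle v,x\rangle}\le\rho-\frac\Gamma2+\langle\rho v+v',x\rangle+O(\alpha^2).$$

We have $\|\rho v+v'\|_\infty\le5\alpha$ and $5\alpha N/\sigma\le1/2$. By Lemma 3.2, the right side is therefore at most
$$\rho+\langle\rho v+v',x_i(\xi)\rangle+5\alpha\kappa_i(\xi)+O(\alpha^2).$$
This bound does not depend on $a$.

If $\rho\ge n^{-2}$, then $\langle v',x_i(\xi)\rangle\le n^2\rho\langle v',x_i(\xi)\rangle$. Otherwise $\|x_i(\xi)\|_1\le\rho<n^{-2}$, and so $\langle v',x_i(\xi)\rangle\le2\beta/n^2$. Take the supremum over $a$, the expectation over $\xi$ and the sum over $i$. This gives (4), because $N^2\sigma\alpha\le N\beta/n^2$. ∎

### Proof of Lemma 3.4

Consider a stint at $i$ with vector $\xi$, and write $\rho=\rho_i(\xi)$. Let $\bar Z$ and $\bar Y$ be the sums of the conditional means of $z^h_t$ and $y_t$ over its plays. Then $\bar Y\le\rho\bar Z$. The stopping rule and Lemma 2.2(ii) give $\bar Z\le5B$.

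The value $\theta$ is lowered only when $\theta s(i,a)$ exceeds the mean of $y_t$ for every $a$, and then $\theta\ge\rho$. Since $\theta$ starts at $4\ge\rho$, we always have $\theta\ge\rho-\sigma^2$.

The stint uses at most $5/\sigma^2$ automata. For each of them, the sum of the mean penalties is at most $\nu+H+\nu/3\le2\nu$. As $\theta$ decreases and $s>0$, the current value of $\theta$ satisfies
$$\theta\bar Z-\bar Y\le10\nu/\sigma^2=10\sigma^2B.$$
It follows that
$$\rho\bar Z-\bar Y\le15\sigma^2B,\qquad(\theta-\rho)\bar Z\le10\sigma^2B.\tag{6}$$

When the stint ends, $\theta B\le Z\le(\theta+\sigma^2)B+H$, so $|\bar Z-\theta B|\le2\sigma^2B$. If $\theta>\rho$, then (6) gives $(\theta-\rho)^2\le(\theta-\rho)\theta\le18\sigma^2$. In all cases, $|\bar Z-\rho B|=O(\sigma B)$.

Let $V_j=d(i,j)\sum_tq_{ij}(\Delta_t)$, summed over the stint. Then $V/\bar Z\in\mathcal X_i$ and $\langle\xi,V\rangle=\bar Y$. For a completed stint, Lemma 3.2 and (6) give
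$$\|V-B\rho\,x_i(\xi)\|_1=O\big(B(\kappa_i(\xi)+N\sigma)\big).\tag{7}$$
For an unfinished stint, $\|V\|_1\le10B$.

Put $\omega=\sum_i\omega_i$, where
$$\omega_i=N\sigma+\frac1M\sum_k\kappa_i(\xi^k)+\Big\|\frac1M\sum_k\rho_i(\xi^k)x_i(\xi^k)-E[\rho_i(\xi)x_i(\xi)]\Big\|_1.$$
By (3) and pairwise independence, each coordinate inside the norm has standard deviation $O(M^{-1/2})=O(\sigma)$. Hence $E\omega_i=O(N\sigma)$.

The completed stints at $i$ form $c_i\le2N$ full rounds and part of one more. The vectors $\rho_i(\xi^k)x_i(\xi^k)$ are nonnegative. So, coordinate by coordinate, their sum over the partial round lies between zero and their sum over a full round. Summing (7) therefore gives (5) with $\sum_tq_{ij}(\Delta_t)$ in place of $T_{ij}$.

By Lemma 2.2(ii), passing to $T_{ij}$ costs at most $\nu/(MB)\le\sigma$ for each $i$. ∎

### Proof of Lemma 3.5

*Length of a stage.* Let $W$ be the product of $d_0$ and the tree lengths. Update (b) multiplies $W$ by at least $1+\beta/2$.

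The same holds for (c). The old tree is a minimum spanning tree for the lengths $u$, so it minimizes their product over all spanning trees. The new tree contains a shortest edge across $C$. That edge had length less than $2U$ and has gained $\beta U$, while no edge has become shorter.

At the start of a stage $W=\varepsilon^N$, and at the start of any epoch $W\le4T^{N-1}$. This gives $J=O(N\ell/\beta)$.

*One short epoch.* Suppose that the data are safe and the regular event holds. We claim that the update keeps $s>0$ and raises $\Phi$ by at most
$$O\big(\alpha\min(\omega,1)+N\beta/n^2\big).\tag{8}$$
By (3), $\sum_{i,j}F_{ij}d(i,j)\le2\Phi\le4$. The sum in (4) is thus always $O(\alpha)$, and it suffices to prove (8) with $\omega$ in place of $\min(\omega,1)$.

In case (b), all $c_{ij}\ge N$ and $d_0\sum T_{ij}<L$. So (5) gives $d_0\sum F_{ij}\le n^{-4}+O(\omega)$. The sum in (4) is then at most $2n^2\beta d_0\sum F_{ij}\le2\beta/n^2+O(\alpha\omega)$.

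In case (c), put
$$F^+=\sum_{i\in C,\,j\notin C}F_{ij},\qquad F^-=\sum_{i\notin C,\,j\in C}F_{ij}.$$
We have $c_{ij}\ge m+1$ for $i\in C$, and $c_{ij}\le m$ for $i\notin C$. The trajectory leaves $C$ at most once more than it enters it. Also $U\le d(i,j)$ across $C$, and $U/(MB)\le\omega$. Hence (5) gives
$$U(m+1)F^+\le UmF^-+O(N\omega).$$
Since $N\le m<2N$, this yields
$$U\Big[\Big(1+\frac1{2N}\Big)F^+-F^-\Big]\le O(\omega).\tag{9}$$

By the cycle property of minimum spanning trees, the new $u(i,j)$ is at most the length assigned to $\{i,j\}$ in (c). As $\Phi$ is increasing in $d$, we may apply Lemma 3.3 with $f=-\alpha U1_C$, and with $\delta=\beta U$ across $C$ and $\delta=0$ elsewhere. The sum in (4) equals
$$\alpha U\big[(1+2/n)F^+-(1-2/n)F^-\big].$$
For $n\ge10N$, this is at most $O(\alpha\omega)$ by (9). This proves (8).

*Accumulated error.* Set $\omega=0$ for an epoch that starts with unsafe data or does not occur. For a variable $X\in[0,1]$ we have $Ee^X\le e^{2EX}$. By Markov's inequality and a union bound, with probability at least $1-Te^{-\ell}\ge1-1/(2T)$, every sum of $\min(\omega,1)$ over $J$ consecutive epochs is at most $O(JN^2\sigma)+\ell$.

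On this event, the bounds (8) over a stage add up to $O(N^2\ell/n^2+\alpha\ell)$. This is at most 1 when $c_0$ is large.

*Start of a stage.* It remains to check that every stage starts with $s>0$ and $\Phi\le1$.

For the initial data, $s\ge1$ and $\Phi\le4N\varepsilon\le1$. If a long epoch with safe data is completed, then $d_0\ge L/T\ge1/T$. By (3), update (a) leaves $s\ge d_0/4\ge1/(4T)$. So the new data have $\Phi\le16N\varepsilon T\le1$.

The lemma follows by induction over the epochs. ∎

### Proof of Theorem 3.2

We work on the event of Lemma 3.5. Safe data are feasible, so $g\ge\psi(q)\ge0$. At a minimizer of $h$ we have $s\le g\le2$, so (3) gives $d_0\le4$.

*The bound $b$.* Lemma 2.1 gives $\mathrm{sp}(h)\le2D$. Remove a longest tree edge, of length $u^*$, and let $C$ be one of the two components. Then $u(i,j)=u^*$ across $C$. By (3), both pairs $(g,h\pm\frac12u^*1_C)$ are feasible, and Lemma 2.1 gives $u^*\le4D$.

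Thus $b$ is doubled only when $b<4D$, so $b\le8D$ always. If $b$ exceeds $T$, the asserted bound is trivial. We may therefore assume that the algorithm never acts arbitrarily.

*One epoch.* An epoch contains at most $2N^2M$ stints, each with $Z\le4B+H$. By (1), at every time within the epoch,
$$\sum(g-R_t)\le O(N^2MB).\tag{10}$$

*Number of stages.* Fix $b$. A long epoch has at least $L/d_0$ steps. Adding (10) to Lemma 2.2(iii), applied to a feasible pair attaining $g_b$, gives
$$g-g_b\le O(N^2MB)\,d_0/L=O(N^2n^4)\,d_0.$$
Hence update (a) reduces $g-g_b$ by a fraction at least $c/(N^2n^4)$, with $c>0$ absolute.

By (3), the pair $(g-d_0/2,h)$ is feasible at the start of every epoch, so $g-g_b\ge\varepsilon/2$. Since $g-g_b\le2$ initially, there are $O(N^2n^4\ell)=O(n^6)$ stages for this $b$.

*Regret.* Each stage has $O(n^{11})$ epochs. By (10), each epoch contributes $O(n^{38}\nu)=O(n^{39}bG)$ to the regret. Summing over the epochs, the stages and $b=4,8,\ldots\le8D$ gives $O(n^{56}DG)$.

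*Memory.* State $i$ stores:

- $h(i)$, its parent in the tree and the length of that edge;
- $\zeta_i,\zeta_i'$, the stint index, $c_i$, $\theta$ and $Z$;
- the total of its automaton and the penalty accumulated by the current copy.

There are $O(1)$ further global registers. A copy of $\mathsf B$ reads the values of its penalty function from these registers as needed. The new tree in (c) is found by Prim's algorithm with $O(N)$ working registers.

The data are multiples of $\beta\varepsilon/4$, while $\theta$ and $\xi^k_j$ are multiples of $\sigma^2$. All stored numbers are bounded by a fixed power of $NT$. Hence, under the assumption on the rewards, each register has $O(\log(NT))$ digits. ∎
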